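# Popular Half-Integral Matchings by Symmetric Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G=(A\cup B,E)$ be a bipartite graph with strict, possibly incomplete, preference lists and rational edge costs. Kavitha (2016) proved that a min-cost popular half-integral matching in $G$ can be found in polynomial time. Huang and Kavitha (2017) strengthened this by proving that the popular fractional matching polytope is half-integral. We give one short proof of both theorems. A fractional matching is popular exactly when each vertex can lay out its edges as consecutive intervals on the real line so that a mirror condition holds, and this condition survives a symmetric rounding of the endpoints. The algorithm solves one linear program and replaces every endpoint $t$ by $(\lfloor t\rfloor+\lceil t\rceil)/2$. The proof uses no auxiliary instance and no case analysis of preferences. We also use these intervals to recover Kavitha's correspondence between stable matchings in a larger graph $G^*$ and the popular half-integral matchings in which every vertex is fully matched or fully unmatched.

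**Keywords and phrases** popular matchings, stable matchings, half-integral polytopes, rounding

## 1 Introduction

A marriage instance is a bipartite graph $G=(A\cup B,E)$ in which every vertex ranks its neighbors strictly and prefers any neighbor to being unmatched. Vertices of $A$ are called men and vertices of $B$ women. A matching is *stable* if no edge is preferred by both its ends to their current assignments. Such a matching always exists [3]. Gärdenfors [5] proposed comparing matchings by majority vote instead. Write $\Delta(M,M')$ for the number of vertices that are better off in $M$ than in $M'$, minus the number that are worse off. Extend $\Delta$ bilinearly to *fractional matchings*, which are the convex combinations of matchings.

▶ **Definition 1.** A fractional matching $x$ is *popular* if $\Delta(M,x)\le 0$ for every matching $M$. It is *half-integral* if $x\in\{0,\frac12,1\}^E$. It is *full* if its values on the edges at each vertex add up to $0$ or $1$.

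Let $\mathcal P$ be the polytope of popular fractional matchings, and let $\mathcal Q$ be the convex hull of its half-integral points. Given costs $c:E\to\mathbb Q$, it is NP-hard to find a cheapest integral point of $\mathcal P$ [2]. The main theorem of Kavitha [7] is that a cheapest half-integral point can be found in polynomial time.

**Our results and techniques.** We give a new proof of this theorem (Theorem 6). Along the way we show that every point of $\mathcal P$ is a convex combination of full popular half-integral matchings (Theorem 5), so $\mathcal P=\mathcal Q$, as first proved by Huang and Kavitha [6]. The statements are known, and our contribution is the proof.

Each vertex lays out its edges along a unit interval, in order of preference, giving edge $e$ length $x_e$. By LP duality, $x$ is popular exactly when these unit intervals can be placed on the real line so that:

- the two intervals of each used edge are mirror images about $0$;
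- the two points of each unused edge have a nonnegative sum.

Every odd nondecreasing map that commutes with translation by $1$ preserves this picture. The identity is an average of such maps with half-integral values, and both theorems follow. The complete argument is Lemma 3, Lemma 4 and the two short proofs after them. Its only outside ingredients are basic linear programming, the integrality of the bipartite matching polytope, and the existence of a stable matching.

**Background.** The compact linear description of $\mathcal P$ by dual variables is due to Kavitha, Mestre and Nasre [9], and was adapted to two-sided preferences in [7]. The proof in [7] builds a graph $G^*$ from two copies of a construction of Cseh and Kavitha [1]. It obtains a dual solution in $\{0,\pm1\}$ by total unimodularity, and converts it into a stable matching of $G^*$ through several case analyses. The remaining step, that the extreme points of $\mathcal Q$ are full, is stated there without proof.

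The closest work is that of Huang and Kavitha [6]. They use the self-duality of the linear program to show that the constraints of used edges are tight. For instances with a perfect stable matching, they reorder each vertex's array of edges according to its dual variable, slice the arrays into matchings, and prove each slice popular. They then reduce the general case to this one through a doubled instance.

We owe to [6] both the use of tightness and the idea of letting the dual variable shift the array. Our intervals are essentially their arrays, translated along the line instead of cut and reordered. In this form the dual solution is rounded together with the matching, so the popularity of the result is immediate. Neither the special case nor the doubled instance is needed.

Arranging a fractional matching in intervals and rounding at a common threshold goes back to Teo and Sethuraman [12]. Xiao [13, Lemma 3.8] applies a common half-integral rounding map to prefix sums in a similar way, for fractional kernel polytopes.

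Section 2 characterizes popularity by intervals, and Section 3 proves the main theorem. Section 4, which the main theorem does not use, derives the correspondence with $G^*$ from [7].

## 2 Preliminaries

Let $V=A\cup B$. Add a loop $uu$ of cost $0$ at each vertex $u$, and let $u$ rank it last. Let $\tilde E$ be the resulting edge set and $\tilde E(u)$ the set of edges at $u$. We view $u$'s preferences as a ranking of $\tilde E(u)$. In a sum over the ends $u\in e$, the end of a loop is counted once.

Put the unmatched weight of each vertex on its loop. Since $G$ is bipartite, the fractional matchings are then exactly the solutions of
$$x\ge 0,\qquad \sum_{e\in\tilde E(u)}x_e=1\quad\text{for all }u\in V. \tag{1}$$
Such an $x$ is full when every loop has value $0$ or $1$.

Let $\mathsf{vote}_u(e,e')$ be $1$, $0$ or $-1$ according as $e$ is better than, equal to, or worse than $e'$ for $u$. Put $\mathsf{vote}_u(e,x)=\sum_{e'\in\tilde E(u)}x_{e'}\,\mathsf{vote}_u(e,e')$. For fractional matchings $z$ and $x$ we have
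$$\Delta(z,x)=\sum_{e\in\tilde E}z_e\sum_{u\in e}\mathsf{vote}_u(e,x),$$
and $\Delta(x,x)=0$ because votes are antisymmetric.

**Layouts.** A *layout* of $x$ gives each vertex $u$ a closed interval $W_u\subset\mathbb R$ of length $1$, its *window*. The window is cut into consecutive closed intervals $I_u(e)$, $e\in\tilde E(u)$, of lengths $x_e$, running from $u$'s best edge on the left to its loop on the right. If $x_e=0$, then $I_u(e)$ is a point.

A layout is determined by $x$ and the centers $y_u$ of the windows. Better edges lie to the left of $I_u(e)$ and worse edges to its right, so its midpoint is
$$\mathsf{mid}_u(e)=y_u-\tfrac12\,\mathsf{vote}_u(e,x).$$
Define $\sigma(e)=\sum_{u\in e}\mathsf{mid}_u(e)$. This is a linear function of $(x,y)$.

▶ **Definition 2.** A layout is *mirrored* if every $e=uv\in\tilde E$, loops included, satisfies:

- **(L1)** if $x_e>0$, then $I_u(e)=-I_v(e)$;
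- **(L2)** if $x_e=0$, then the points $I_u(e)$ and $I_v(e)$ have a nonnegative sum.

The two intervals of an edge have the same length. So a layout is mirrored exactly when $\sigma(e)\ge0$ for all $e$, with equality whenever $x_e>0$.

▶ **Lemma 3.** *A layout of a fractional matching $x$ is mirrored if and only if*
$$\sigma(e)\ge 0\quad\text{for all }e\in\tilde E,\qquad\text{and}\qquad\sum_{u\in V}y_u=0. \tag{2}$$
*Moreover, $x$ is popular if and only if it has a mirrored layout.*

**Proof.** By (1),
$$\sum_e x_e\,\sigma(e)=\sum_u y_u-\tfrac12\Delta(x,x)=\sum_u y_u.$$
So when $\sigma\ge0$, the centers sum to zero exactly when $\sigma$ vanishes on the support of $x$. This is the first claim.

Now fix $x$ and maximize $\frac12\Delta(z,x)$ over all $z$ satisfying (1). The maximum is at least $0$, by taking $z=x$, and it equals $0$ exactly when $x$ is popular. The dual program minimizes $\sum_u y_u$ subject to $\sum_{u\in e}y_u\ge\frac12\sum_{u\in e}\mathsf{vote}_u(e,x)$ for all $e$, that is, subject to $\sigma\ge0$. By LP duality, $x$ is popular exactly when some $y$ satisfies (2). ◀

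## 3 Rounding a layout

▶ **Lemma 4.** *Let $R:\mathbb R\to\mathbb R$ be nondecreasing, with $R(-t)=-R(t)$ and $R(t+1)=R(t)+1$ for all $t$. In a mirrored layout, replace every interval $[s,t]$ by $[R(s),R(t)]$. The result is a mirrored layout of a fractional matching, which is therefore popular.*

**Proof.** The intervals of each vertex remain consecutive and in the same order, and they still fill a window of length $1$. Mirror images remain mirror images because $R$ is odd. If they shrink to points, these points sum to zero. Two points $s,t$ with $s\ge -t$ become points with $R(s)\ge R(-t)=-R(t)$.

Thus the two intervals of each edge again have a common length. These lengths satisfy (1), and (L1) and (L2) hold. Popularity follows from Lemma 3. ◀

For $0\le\theta<1$, define
$$R_\theta(t)=\frac{\lfloor\theta+t\rfloor-\lfloor\theta-t\rfloor}{2}.$$
This map satisfies the hypotheses of Lemma 4 and takes values in $\frac12\mathbb Z$. Since $\int_0^1\lfloor\theta+t\rfloor\,d\theta=t$ for every real $t$, we have
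$$\int_0^1R_\theta(t)\,d\theta=t. \tag{3}$$

▶ **Theorem 5.** *In a marriage instance with strict preference lists, every popular fractional matching is a convex combination of full popular half-integral matchings. In particular, $\mathcal P=\mathcal Q$ and all extreme points of this polytope are full.*

**Proof.** Take a mirrored layout of $x\in\mathcal P$. Let $x^\theta$ be the popular fractional matching obtained from it by Lemma 4 with $R=R_\theta$. It is half-integral because all new endpoints lie in $\frac12\mathbb Z$. It is full because the interval of a loop is either a point or of the form $[-t,t]$, so its new length is $0$ or the integer $2R_\theta(t)$.

Applying (3) to both endpoints of each interval gives $x=\int_0^1x^\theta\,d\theta$. As $x^\theta$ takes only finitely many values, this is a convex combination. ◀

▶ **Theorem 6.** *Given a marriage instance $G=(A\cup B,E)$ with strict, possibly incomplete, preference lists and costs $c:E\to\mathbb Q$, a min-cost popular half-integral matching can be computed in polynomial time.*

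**Proof.** The algorithm has two steps.

1. Find $(x,y)$ minimizing $c\cdot x$ subject to (1) and (2).
2. In the layout given by $(x,y)$, replace each endpoint $t$ by $R_0(t)=(\lfloor t\rfloor+\lceil t\rceil)/2$. Return the vector $x^0$ of new lengths.

The linear program has polynomial size and a bounded objective. It is feasible, since a stable matching satisfies (2) with $y=0$. Hence it can be solved in polynomial time [11]. By Lemma 3, $x$ has minimum cost in $\mathcal P$.

Every $x^\theta$ lies in $\mathcal P$, so it costs at least $c\cdot x$, and the average of these costs is $c\cdot x$. The layout has finitely many endpoints and the floor function is right-continuous, so $x^\theta=x^0$ on some interval $[0,\varepsilon)$ with $\varepsilon>0$. Therefore $c\cdot x^0=c\cdot x$. Thus $x^0$ is a popular half-integral matching that has minimum cost in all of $\mathcal P$. ◀

**An example.** Let $G$ be the path $a',b,a,b'$, where $a$ and $b$ rank each other first. Let $x_{ab}=\frac13$ and $x_{ab'}=x_{a'b}=\frac23$. The following layout is mirrored.

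| vertex | first edge | second edge | loop |
|---|---|---|---|
| $a$ or $b$ | $[-\frac16,\frac16]$ | $[\frac16,\frac56]$ | $\{\frac56\}$ |
| $a'$ or $b'$ | $[-\frac56,-\frac16]$ | – | $[-\frac16,\frac16]$ |

For $\frac16\le\theta<\frac56$, the map $R_\theta$ sends $\frac16$ to $0$ and $\frac56$ to $1$, giving the matching $\{ab',a'b\}$. For all other $\theta$ it sends both points to $\frac12$, giving $\{ab\}$.

## 4 The graph $G^*$

Kavitha [7] also describes $\mathcal Q$ through stable matchings, and layouts give this description as well. We state her bipartite graph $G^*$ in a notation that treats men and women alike. A vertex $u\in V$ with preference list $v_1,\dots,v_k$ in $G$ gives rise to four vertices, with these lists:
$$\begin{aligned}
u^+&:\ v_1,\dots,v_k,\ d(u) &\qquad d(u)&:\ u^+,\ u^-\\
u^-&:\ d(u),\ v_1,\dots,v_k,\ u &\qquad u&:\ v_1^-,\dots,v_k^-,\ u^-,\ v_1^+,\dots,v_k^+.
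\end{aligned}$$
In [7], the vertices $a^+,a^-,b^+,b^-$ are called $a_0,a_1,b_1,b_0$.

An edge $uv\in E$ has four *copies*, $(u^\pm,v)$ and $(v^\pm,u)$. The loop $uu$ has one copy, $(u^-,u)$. For a matching $S$ of $G^*$ and $e\in E$, let $f(S)_e$ be half the number of copies of $e$ in $S$.

▶ **Theorem 7.** *The map $f$ sends the set of stable matchings of $G^*$ onto the set of full popular half-integral matchings of $G$.*

Since $f$ is linear, Theorems 5 and 7 show that $\mathcal Q$ is the image under $f$ of the stable matching polytope of $G^*$, whose linear description is known [10]. Theorem 7 follows from Lemmas 8 and 9 below.

**Removing the dummy vertices.** We first replace the vertices $d(u)$ by parallel edges, a device also used in [8]. Form a multigraph $H$ by deleting every $d(u)$ and merging $u^+$ and $u^-$ into one vertex $\bar u$. Give each edge a *position* at each of its ends:

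- $(u^+,v)$ has position $\frac34$ at $\bar u$ and $-\frac34$ at $v$;
- $(u^-,v)$, where $v=u$ is allowed, has position $-\frac14$ at $\bar u$ and $\frac14$ at $v$.

The two positions of an edge sum to zero. Both $u$ and $\bar u$ prefer larger positions, and break ties by $u$'s ranking of $\tilde E(u)$. For $u$, this is its ranking in $G^*$.

The stable matchings of $G^*$ and $H$ correspond to each other, as follows. A stable matching of $G^*$ covers every $u^+$ and every $d(u)$, since each is the top choice of some vertex. Matchings of $G^*$ with this covering property are in bijection with matchings of $H$: match $d(u)$ to $u^-$ if the edge at $\bar u$ comes from $u^+$, and to $u^+$ otherwise. In both cases no edge at $d(u)$ blocks. Also in both cases, $u^+$ or $u^-$ prefers a given copy to its assignment exactly when $\bar u$ does. So the bijection preserves stability in both directions, and we may work in $H$.

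▶ **Lemma 8.** *Every full popular half-integral matching $x$ equals $f(S)$ for a stable perfect matching $S$ of $H$.*

**Proof.** Take a mirrored layout of $x$. Round every man's endpoints down to $\frac12\mathbb Z$ and every woman's endpoints up. All lengths lie in $\frac12\mathbb Z$, so each window is only translated and we still have a layout of $x$. It is still mirrored on $E$, because rounding is monotone and rounding $-t$ up gives the negative of rounding $t$ down. It is still mirrored on loops, whose intervals are $[-\frac12,\frac12]$ or nonnegative points, as $x$ is full.

Each window contains the midpoint of its loop, which is nonnegative, so it lies in $[-1,\infty)$. By (L1), each window is covered by mirror images of windows, so it also lies in $(-\infty,1]$. Thus $W_u$ is $[-1,0]$, $[-\frac12,\frac12]$ or $[0,1]$. It contains exactly one of the two positions $\frac34,-\frac14$ of $\bar u$, and exactly one of the two positions $\frac14,-\frac34$ of $u$. No position is an endpoint of an interval.

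Let $u$ and $\bar u$ each take its position $s\in W_u$, find the edge $e$ with $s\in I_u(e)$, and choose its own copy of $e$ with position $s$. This copy exists even when $e$ is a loop, since then $s=\pm\frac14$. By (L1), the other end chooses the same copy, so the choices form a perfect matching $S$. For $e=uv\in E$, the interval $I_u(e)$ contains $2x_e$ of the four positions. Hence $f(S)=x$.

Suppose $u$ or $\bar u$ prefers a copy of $e$ with position $s$ to its edge in $S$. Then either $s$ lies to the right of $W_u$, or $s$ lies inside the interval of an edge worse than $e$. Either way, $s>\mathsf{mid}_u(e)$. A blocking copy of $e=uv$, with positions $s$ and $-s$, would therefore give $\mathsf{mid}_u(e)+\mathsf{mid}_v(e)<0$. This is impossible in a mirrored layout. ◀

▶ **Lemma 9.** *If $S$ is a stable matching of $H$, then $f(S)$ is a full popular half-integral matching.*

**Proof.** Lemma 8, applied to a stable matching of $G$, gives a stable perfect matching of $H$ and hence of $G^*$. All stable matchings of a marriage instance with strict lists cover the same vertices [4]. So $S$ is perfect.

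For a vertex $w$ of $H$, let its edge in $S$ be a copy of $e_w\in\tilde E$ with position $s_w$ at $w$. In $x=f(S)$, the vertex $u$ puts weight $\frac12$ on each of $e_u$ and $e_{\bar u}$, and one of these is the loop exactly when the other is. So $x$ is a full half-integral matching.

Put $y_u=(s_u+s_{\bar u})/2$. These centers sum to zero, because the two positions of each edge of $S$ do. We claim that every $e=uv\in\tilde E$ satisfies
$$\mathsf{vote}_u(e,e_{\bar u})+\mathsf{vote}_v(e,e_v)\le 2(s_{\bar u}+s_v). \tag{4}$$
The right side is $2$, $0$ or $-2$, and for $2$ there is nothing to prove.

- Suppose it is $0$. If $e$ is a loop, neither vote is positive. Otherwise some copy of $e$ joins $\bar u$ and $v$ with positions $s_{\bar u}$ and $s_v$. If this copy is in $S$, both votes are $0$. If not, one vote is $-1$, since the copy does not block $S$.
- Suppose it is $-2$, so $(s_{\bar u},s_v)=(-\frac14,-\frac34)$. If $e$ is a loop, its copy is not in $S$ and both votes are $-1$. Otherwise $\bar u$ prefers the copy with positions $(\frac34,-\frac34)$ to its own edge, so stability forces $v$'s vote to be $-1$. Likewise $v$ prefers the copy with positions $(-\frac14,\frac14)$, which forces the other vote to be $-1$.

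Add (4) to the same inequality with $u$ and $v$ exchanged, and divide by $4$. This gives $\mathsf{mid}_u(e)+\mathsf{mid}_v(e)\ge0$. So (2) holds, and $x$ is popular by Lemma 3. ◀

**Conclusions.** For marriage instances with strict lists, a min-cost popular half-integral matching is obtained from any optimal solution of the compact linear program by one fixed rounding of its layout. The proofs of Lemma 3, Lemma 4 and Theorem 5 never distinguish men from women. They therefore apply unchanged to non-bipartite graphs with strict lists, provided fractional matchings are defined by (1) and popularity is required against all of them. Half-integrality in the roommates setting was first proved in [6].
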